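# Unimodularity and the discrete multivariate mean value theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider functions from a box in $\mathbb Z^n$ to $\mathbb Z^n$ that satisfy the Poincaré–Miranda sign condition on the boundary and whose increments between adjacent points lie in a given finite set $S$. The set $S$ is symmetric, spans $\mathbb R^n$ and contains the origin. We prove that every such function has an exact zero if and only if $S$ is unimodular. For any such $S$, we also determine the least $d$ for which zero is always the mean of at most $d$ values taken in one unit cell. No linearity, monotonicity or convexity is assumed, and a simplicial algorithm finds the solution. We give an antipodal version. Under unimodularity conditions on the increments, we apply the results to integer complementarity problems, stable matching with contracts, and market clearing at integer prices that differ between agents by at most one unit.

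*Keywords:* Discrete zero point; Mean value theorem; Unimodularity; Simplicial algorithm; Complementarity; Indivisible goods

## 1. Introduction

An integer-valued function of one integer variable that changes sign, and moves by at most one at each step, takes the value zero (see Rosenfeld, 1986). This is the discrete form of the intermediate value theorem. For continuous functions the theorem extends to several variables as the Poincaré–Miranda theorem, also called the multivariate mean value theorem, which is equivalent to Brouwer's fixed point theorem.

We ask what should replace "moves by at most one" when the system

$$f(x)=0^n$$

is to be solved in integers and $f$ is a nonlinear function with values in $\mathbb Z^n$. The natural data are the *steps* of $f$, that is, the changes in its value when a single variable moves by one unit. If $f$ is an excess demand function for indivisible goods, its steps are the effects of the smallest possible change in one price.

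One line of research on discrete zero points uses sign conditions. Iimura (2003) and Iimura et al. (2005) treat direction preserving functions. Yang (2008, 2009) and van der Laan et al. (2007) treat locally gross direction preserving functions. Talman and Yang (2009) prove a discrete mean value theorem for positive maximum component sign preserving functions. These conditions also compare points along diagonals of the unit cells, where many variables change together. They ensure that every zero of a piecewise linear extension of $f$ can be rounded to a discrete zero.

A second line uses determinants. Unimodularity characterizes the linear systems whose basic solutions are always integral (Hoffman and Kruskal, 1956; Veinott and Dantzig, 1968), and Appa and Kotnyek (2004) extend this to bounded denominators. Chandrasekaran et al. (1998) and Cunningham and Geelen (1998) obtain integral solutions of linear complementarity problems from unimodularity of principal submatrices. Danilov et al. (2001) and Baldwin and Klemperer (2019) show that unimodularity governs the existence of competitive equilibrium with indivisible goods, and Baldwin et al. (2020) treat income effects. These equilibrium theorems concern utility maximizers who hold divisible money. Integer prices are available for integer-valued quasilinear utilities; see, for example, the preprint *Utility functions, competitive equilibrium, and indivisibility* (2026).

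Our main result is that unimodularity also answers the nonlinear question. Let $S$ be a finite symmetric set of integer vectors that contains the origin and spans $\mathbb R^n$. Every function with steps in $S$ and the usual boundary signs has a discrete zero if and only if $S$ is unimodular. More generally, let $\delta(S)$ be the largest exponent of the group $\mathbb Z^n/A\mathbb Z^n$ over all nonsingular matrices $A$ with columns in $S$. Then zero is the mean of at most $\delta(S)$ values of $f$ in one cell, and this bound is attained for every $S$. We also show that total unimodularity characterizes the existence of stationary points, and we prove a Borsuk–Ulam version.

The linear theory does not transfer automatically. Even with unimodular steps, the piecewise linear extension may have zeros that cannot be rounded. With determinants as small as two, nonlinear functions can stay much farther from zero than affine ones. Our proof selects a zero that lies on a lattice path with linearly independent steps, and applies the linear theory only to that path.

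The idea of discarding degenerate simplices of Freudenthal's triangulation comes from the proof of Norine's conjecture by Wu and Yang (2026), which is the closest earlier argument. They treat antipodal labelings of a cube by the vectors $e(i)-e(j)$ and construct a chain map. We use a perturbation that works for arbitrary values. Their labeling theorem is a special case of Theorem 3.6 below.

Section 2 contains definitions and examples. Section 3 proves the mean value theorem and its variants. Section 4 gives the applications, and Section 5 concludes.

## 2. Basic concepts

Let $N=\{1,\dots,n\}$. We write $e(i)$ for the $i$th unit vector and $e$ for the vector of ones, and we put $e(0)=0^n$. A *box* is a set $D=\{x\in\mathbb Z^n\mid l\le x\le u\}$, where $l,u\in\mathbb Z^n$ and $l_j<u_j$ for all $j$. Its convex hull is denoted by $C$. The projection $P:\mathbb R^n\to C$ is given by

$$(Px)_j=\min\{u_j,\max\{l_j,x_j\}\}.$$

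Two integral points are *adjacent* if they differ by $\pm e(i)$ for some $i$. They are *cell-connected* if they differ by at most one in every coordinate.

A function $f:D\to\mathbb R^n$ satisfies the *boundary condition* if, for all $x\in D$ and $j\in N$,

$$x_j=l_j\ \Rightarrow\ f_j(x)\le0,\qquad x_j=u_j\ \Rightarrow\ f_j(x)\ge0.$$

It satisfies the condition *strictly* if these inequalities are strict.

A *$k$-path* is a sequence of integral points $x^0,\dots,x^k$ with $x^h=x^{h-1}+e(\pi(h))$, where the *directions* $\pi(1),\dots,\pi(k)$ are distinct. Its points are pairwise cell-connected. The *steps* of $f$ on the path are

$$s^h=f(x^h)-f(x^{h-1}),\qquad h=1,\dots,k.$$

The path is *regular* if its steps are linearly independent. Its *determinant* is that of the $k\times k$ matrix whose $(g,h)$ entry is $s^h_{\pi(g)}$. A path with nonzero determinant is regular. A $0$-path is regular and has determinant one.

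The convex hulls of the $n$-paths form the $K$-triangulation of $\mathbb R^n$ (Freudenthal, 1942). Every $k$-dimensional face of $C$ is the union of the convex hulls of the $k$-paths it contains. On the convex hull of a path, the piecewise linear extension of $f$ takes exactly the values

$$w=f(x^0)+\sum_{h=1}^k t_hs^h,\qquad 1\ge t_1\ge\dots\ge t_k\ge0. \tag{2.1}$$

Here $w$ is the convex combination of the $f(x^h)$ with weights $t_h-t_{h+1}$, where $t_0=1$ and $t_{k+1}=0$.

**Definition 2.1.** A *step set* is a finite set $S\subset\mathbb Z^n$ that spans $\mathbb R^n$ and satisfies $0^n\in S=-S$. A function $f:D\to\mathbb Z^n$ has *steps in $S$* if $f(x)-f(y)\in S$ for all adjacent $x,y\in D$.

A *basis* of $S$ is a nonsingular $n\times n$ matrix $A$ with columns in $S$. Let $\delta(A)$ be the least positive integer $d$ for which $dA^{-1}$ is integral. This is the exponent of the group $\mathbb Z^n/A\mathbb Z^n$, so it divides $|\det A|$. Put

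$$\delta(S)=\max\{\delta(A)\mid A\text{ is a basis of }S\}.$$

The set $S$ is *unimodular* if every basis has determinant $\pm1$, or equivalently if $\delta(S)=1$. It is *totally unimodular* if every square submatrix of the matrix with column set $S$ has determinant $0$ or $\pm1$. A standard totally unimodular set is

$$S_0=\{e(i)-e(j)\mid 0\le i,j\le n\}.$$

Another consists of $0^n$ and the vectors $\pm(e(i)+e(i+1)+\dots+e(j))$.

**Definition 2.2.** A *zero mean of order $d$* of $f$ is a list of $d\ge1$ pairwise cell-connected points of $D$, not necessarily distinct, at which the values of $f$ sum to $0^n$.

A zero mean of order one is a *discrete zero point*. The next two examples compare unimodular steps with the sign conditions in Talman and Yang (2009, Section 2).

**Example 1.** On $\{0,1\}^3$, let $f(x)$ equal $(1,0,0)$, $(0,1,0)$, $(-1,1,0)$ or $(-1,0,0)$ according as $x_1+x_2+x_3$ equals $0$, $1$, $2$ or $3$. The steps lie in $S_0$. The piecewise linear extension vanishes at the center of the cube, but $f$ vanishes at no vertex. So $f$ is not even interior zero point excludable, the weakest of the conditions on cell-connected points listed there.

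**Example 2.** The function $f(x)=(2x_1+x_2-1,\ x_1+x_2)$ has steps in a unimodular set. We have $f(1,0)=(1,1)$ and $f(0,0)=(-1,0)$. Thus a positive maximum component changes sign, and the two values have a negative inner product. These points are joined by an edge in every integral triangulation.

## 3. The mean value theorem for a step set

**Theorem 3.1.** *Let $S$ be a step set.*

*(a) Every function $f:D\to\mathbb Z^n$ that has steps in $S$ and satisfies the boundary condition has a zero mean of order at most $\delta(S)$.*

*(b) On some box there is such a function, satisfying the boundary condition strictly, for which no sum of $d$ values with $1\le d<\delta(S)$ is zero.*

*In particular, all such functions on all boxes have a discrete zero point if and only if $S$ is unimodular.*

The proof uses three lemmas. The first holds for every function on a box.

**Lemma 3.2.** *For every $f:D\to\mathbb R^n$ there are a path $x^0,\dots,x^k$ in $D$ with positive determinant and a vector $w$ of the form (2.1) with the following properties, where $I$ is the set of directions of the path:*

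*(i) $w_j=0$ for $j\in I$;*

*(ii) for $j\notin I$, either $x^0_j=l_j$ and $w_j\ge0$, or $x^0_j=u_j$ and $w_j\le0$.*

*If $f$ satisfies the boundary condition, then $w=0^n$.*

**Proof.** Extend $f$ to $\mathbb Z^n$ by

$$g(x)=f(Px)+x-Px,$$

and let $G$ be the piecewise linear extension of $g$ on the $K$-triangulation. The difference $G(x)-x$ is bounded. Hence $G$ has Brouwer degree one, and only finitely many simplices have an image that meets the unit ball.

Let $y=(\varepsilon,\varepsilon^2,\dots,\varepsilon^n)$. A hyperplane contains $y$ for only finitely many $\varepsilon$. So for all sufficiently small $\varepsilon>0$, every simplex whose image contains $y$ has an $n$-dimensional image, and that image also contains $0^n$. The degree is the sum of the signs of the Jacobian determinants of $G$ on these simplices. Thus one of them has positive Jacobian determinant. Let $z^0,\dots,z^n$ be its path, and let $z$ be a point of this simplex with $G(z)=0^n$.

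Put $I=\{i\mid l_i\le z^0_i<u_i\}$. The $i$th column of the Jacobian is the step of $g$ in direction $i$ along this path.

- If $i\notin I$, the move leaves $Px$ unchanged, and the column is $e(i)$.
- If $i\in I$, the move changes $Px$ by $e(i)$ and leaves $x-Px$ unchanged, and the column is a step of $f$.

The distinct points among $Pz^0,\dots,Pz^n$ therefore form a path in $D$ with direction set $I$. Its determinant equals the Jacobian determinant and is positive.

Since $P$ is affine on the simplex,

$$0^n=G(z)=w+z-Pz,$$

where $w$ is a convex combination of the values of $f$ on the projected path. For $j\in I$ we have $z_j=(Pz)_j$, which gives (i). For $j\notin I$, either $z_j\le l_j=x^0_j$ or $z_j\ge u_j=x^0_j$, which gives (ii).

For $j\notin I$ the whole projected path has the same $j$th coordinate. The boundary condition then gives the inequality opposite to the one in (ii), so $w_j=0$. $\square$

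**Lemma 3.3.** *Let $f$ have values in $\mathbb Z^n$ and steps in $S$. If $0^n$ is a convex combination of the values of $f$ on a regular path, then $f$ has a zero mean of order at most $\delta(S)$ consisting of points of this path.*

**Proof.** Write $0^n$ in the form (2.1). Since $S$ spans $\mathbb R^n$, the steps $s^1,\dots,s^k$ are the first $k$ columns of some basis $A$ of $S$. Then

$$(t_1,\dots,t_k,0,\dots,0)^\top=-A^{-1}f(x^0).$$

With $d=\delta(A)$, all numbers $dt_h$ are integers. List the point $x^h$ exactly $d(t_h-t_{h+1})$ times. The list has $d$ entries, and their values sum to zero. $\square$

A sum of functions with steps in $S$ need not have steps in $S$, because several terms may change at once. The third lemma makes them change in turn. For $m\ge1$ and $a=0,\dots,m-1$, define $r^a:\mathbb Z^n\to\mathbb Z^n$ by

$$r^a(x)_i=\left\lfloor\frac{x_i+a}{m}\right\rfloor. \tag{3.1}$$

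Then $r^0(x)\le r^a(x)\le r^0(x)+e$, and $r^a(x)-x/m$ is bounded.

**Lemma 3.4.** *If $f^0,\dots,f^{m-1}$ have steps in $S$, then so does $x\mapsto\sum_a f^a(r^a(x))$.*

**Proof.** Passing from $x$ to $x+e(i)$ changes $r^a(x)$ only for the unique $a$ such that $m$ divides $x_i+a+1$. That point moves by $e(i)$. $\square$

**Proof of Theorem 3.1.** Part (a) follows from Lemmas 3.2 and 3.3.

For (b), take a basis $A$ with columns $s^1,\dots,s^n$ and $\delta(A)=\delta(S)$. A finite abelian group has an element whose order is its exponent. So some $b\in\mathbb Z^n$ has order $\delta(S)$ modulo $A\mathbb Z^n$. Let $M$ bound the absolute values of the entries of $A^{-1}$, and put

$$\varphi_h(z)=\left\lfloor (A^{-1}z)_h/M\right\rfloor .$$

Each $\varphi_h$ changes by at most one between adjacent points. Using (3.1) with $m=n$, define

$$f(x)=b+\sum_{h=1}^n\varphi_h(r^{h-1}(x))\,s^h. \tag{3.2}$$

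By Lemma 3.4, $f$ has steps in $S$. The difference $f(x)-x/(nM)$ is bounded. So the boundary condition holds strictly on $\{-R,\dots,R\}^n$ for large $R$. A sum of $d$ values of $f$ lies in $db+A\mathbb Z^n$, and this coset does not contain $0^n$ when $1\le d<\delta(S)$. $\square$

The solution in (a) can be computed. Apply the $2n$-ray algorithm of van der Laan and Talman (1981) and Reiser (1981), on the $K$-triangulation, to the function $g-y$ from the proof of Lemma 3.2. This function satisfies the boundary condition on a large box. The algorithm therefore ends in a simplex whose image under $G$ contains $y$; the termination argument of Talman and Yang (2009, Lemma 3.3) uses only the boundary condition. By the choice of $y$, projecting this simplex gives a regular path to which Lemma 3.3 applies. Any other algorithm that solves $G(x)=y$ serves equally well. Example 1 shows why one should not solve $G(x)=0^n$ directly.

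When $S$ is not unimodular, nonlinear functions can stay much farther from zero than affine ones.

**Example 3.** Let $n\ge3$ be odd and $S=\{0^n,\pm e(1),\dots,\pm e(n),\pm2e\}$. Every basis $A$ has $|\det A|\le2$, and $A\mathbb Z^n$ is either $\mathbb Z^n$ or $\{v\in\mathbb Z^n\mid v_j\text{ even}\}$ for some $j$. So every affine function $Ax+b$ on $\mathbb Z^n$, with $A$ a basis and $b$ integral, takes a value in $S$.

Now let $\mu(z)$ be the median of the coordinates of $z$. Put $\varphi_0(z)=\lfloor\mu(z)/4\rfloor$, and for $j\in N$ let $\varphi_j(z)$ be $(z_j-\mu(z))/2$ rounded toward zero. Each of these changes by at most one between adjacent points. With $m=n+1$, the function

$$f(x)=e+2\varphi_0(r^0(x))\,e+\sum_{j\in N}\varphi_j(r^j(x))\,e(j)$$

has steps in $S$. Since $f(x)-x/(2m)$ is bounded, it satisfies the boundary condition on a large box.

Write $z=r^0(x)$. Replacing $z$ by $r^j(x)$ changes $z_j-\mu(z)$ by at most one. Hence $\varphi_j(r^j(x))>0$ implies $z_j>\mu(z)$, and $\varphi_j(r^j(x))<0$ implies $z_j<\mu(z)$. These $n$ numbers therefore have median zero, and the median of $f(x)$ is odd. For every integer $k$, the vector $f(x)-2ke$ has nonzero median, and so has at least $(n+1)/2$ nonzero coordinates. Thus no value of $f$ is a sum of fewer than $(n+1)/2$ elements of $S$.

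We next drop the boundary condition. A point $x\in D$ is *stationary* for $f$ if, for every $j$,

$$x_j>l_j\ \Rightarrow\ f_j(x)\le0,\qquad x_j<u_j\ \Rightarrow\ f_j(x)\ge0.$$

**Theorem 3.5.** *(a) If every path of $f:D\to\mathbb Z^n$ has determinant at most one, then $f$ has a stationary point.*

*(b) Let $S$ be a step set. All functions with steps in $S$, on all boxes, have a stationary point if and only if $S$ is totally unimodular.*

**Proof.** (a) The path from Lemma 3.2 has determinant exactly one. The equations $w_j=0$ for $j\in I$ then force all $t_h$ to be integers. Thus $w=f(x^h)$ for some $h$, and (i) and (ii) show that $x^h$ is stationary.

(b) Sufficiency follows from (a). For necessity, suppose that the restrictions of $s^1,\dots,s^k\in S$ to a set $J$ of $k$ coordinates have determinant at least two in absolute value. Carry out construction (3.2) for this matrix in the variables $x_J$, keeping the full vectors $s^h$ and extending $b$ by zeros. The resulting $f$ has steps in $S$. Its part $f_J$ never vanishes and has strict boundary signs on a large box. At a stationary point these strict signs force $l_j<x_j<u_j$ for all $j\in J$. Then $f_J(x)=0$, a contradiction. $\square$

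Part (a) allows arbitrary negative determinants, and the steps need not come from a single unimodular set. The boundary condition can also be replaced by a symmetry.

**Theorem 3.6.** *Let $S\subset\mathbb Z^n$ be a step set and $D$ a box in $\mathbb Z^{n+1}$. Suppose that $f:D\to\mathbb Z^n$ has steps in $S$ and satisfies $f(l+u-x)=-f(x)$ for all $x$. Then $f$ has a zero mean of order at most $\delta(S)$.*

**Proof.** Let $F$ be the piecewise linear extension of $f$. The reflection $x\mapsto l+u-x$ preserves the $K$-triangulation, so it changes the signs of both $F(Px)$ and $x-Px$.

Choose an $n\times(n+1)$ matrix $B$ with the following property. If $W$ is a linear space spanned by values of $f$, and $v\ne0$ has at most $n-\dim W$ nonzero coordinates, then $Bv\notin W$. There are finitely many such spaces and supports, so a generic matrix has this property.

Take a sphere that is centered at $(l+u)/2$ and has $C$ strictly inside it. For $\varepsilon>0$, the Borsuk–Ulam theorem gives a point $x$ on this sphere with

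$$F(Px)=\varepsilon Bv,\qquad v=x-Px\ne0.$$

Let $v$ have $n+1-k$ nonzero coordinates. Then $Px$ lies in a $k$-dimensional face of $C$, and hence in the convex hull $\sigma$ of a $k$-path.

There are finitely many paths in $D$, and $v$ is bounded on the sphere. So for small $\varepsilon$ the set $F(\sigma)$ contains $0^n$. Its affine hull is then a linear space $W$, which is spanned by the values on the path and also by its steps. Since $Bv\in W$, we have $n+1-k>n-\dim W$, that is, $\dim W\ge k$. The path is regular, and Lemma 3.3 applies. Its proof does not depend on the dimension of the domain. $\square$

Take $D=\{0,1\}^{n+1}$ and $f(x)=e(a(x))-e(b(x))$, where reflection interchanges the labels $a(x),b(x)\in\{0,\dots,n\}$ and at most one label changes along each edge. The steps lie in $S_0$, so $a(x)=b(x)$ somewhere. This is Theorem 2.3 of Wu and Yang (2026), from which they deduce Norine's conjecture.

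Their labels also give a maximum component theorem for real-valued functions that compares only adjacent points. Put $f_0=0$. Let $a(x)$ and $b(x)$ be the smallest indices at which $f_0(x),\dots,f_n(x)$ attain their maximum and their minimum, respectively.

**Corollary 3.7.** *Let $f:D\to\mathbb R^n$ satisfy the boundary condition. Suppose that $a(x)=a(y)$ or $b(x)=b(y)$ whenever $x$ and $y$ are adjacent and neither is a zero of $f$. Then $f$ has a discrete zero point.*

**Proof.** Otherwise $g(x)=e(a(x))-e(b(x))$ never vanishes and has steps in $S_0$. For $j\in N$, $a(x)=j$ implies $f_j(x)>0$, and $b(x)=j$ implies $f_j(x)<0$. So $g$ satisfies the boundary condition, contrary to Theorem 3.1. $\square$

Finally, Lemma 3.2 combines with the counting argument of Beck and Fiala (1981) to cover the simplest steps that are not unimodular.

**Theorem 3.8.** *Let $f:D\to\mathbb Z^n$ satisfy the boundary condition, and suppose that every step $s$ satisfies $\sum_j|s_j|\le2$. Then $f(x)\in\{-1,0,1\}^n$ for some $x\in D$.*

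**Proof.** Take the path from Lemma 3.2, with $w=0^n$. Let $H=\{h\mid0<t_h<1\}$, and let $p$ be the largest index with $t_p=1$. Then

$$f(x^p)=-\sum_{h\in H}t_hs^h.$$

Put $c_j=\sum_{h\in H}|s^h_j|$. Integrality of $f_j(x^p)$ excludes $c_j=1$. By linear independence, at least $|H|$ of the $c_j$ are positive, and their sum is at most $2|H|$. So each $c_j$ is zero or two. It follows that $|f_j(x^p)|<2$ for all $j$. $\square$

By Theorem 3.1(b), the error of one cannot be removed.

## 4. Applications

We begin with the discrete complementarity problem. It asks for $x\in\mathbb Z^n_+$ with $f(x)\ge0^n$ and $x\cdot f(x)=0$.

**Theorem 4.1.** *Let $D$ be a box with $l=0^n$, and let $f:D\to\mathbb Z^n$ satisfy $f_j(x)\ge0$ whenever $x_j=u_j$. If every path has determinant at most one, then the discrete complementarity problem has a solution in $D$. This holds in particular if $f$ has steps in a totally unimodular set.*

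**Proof.** Let $x$ be a stationary point from Theorem 3.5. We have $f_j(x)\ge0$ by stationarity if $x_j<u_j$, and by assumption if $x_j=u_j$. If $x_j>0$, stationarity also gives $f_j(x)\le0$. $\square$

For $f(x)=Mx+q$, the path determinants are the principal minors of $M$. Theorem 4.1 is thus a nonlinear counterpart of the integrality results of Chandrasekaran et al. (1998) and Cunningham and Geelen (1998).

Our second application is job matching with finitely many contracts, as in Kelso and Crawford (1982) and Hatfield and Milgrom (2005). There are $n$ workers and finitely many firms. A contract names a worker, a firm and terms such as a salary. Worker $j$ has $u_j\ge1$ contracts that she prefers to unemployment, and all her other contracts are discarded. She ranks them strictly as $c(j,1),\dots,c(j,u_j)$, from worst to best. Each firm strictly ranks all sets of its contracts that contain at most one contract per worker, including the empty set.

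A *matching* is a set of contracts with at most one per worker. It is *stable* if no firm strictly prefers another set of its contracts, each of which its worker finds at least as good as her present position. For a set $X$ of available contracts, let $d^a(X)\in\{0,1\}^n$ indicate the workers in firm $a$'s best choice from $X$.

**Theorem 4.2.** *Suppose that the vectors $d^a(X\cup\{c\})-d^a(X)$, over all firms $a$, sets $X$ and single contracts $c$, lie in one totally unimodular step set. Then a stable matching exists.*

**Proof.** We use cutoffs, as in Azevedo and Leshno (2016). For integral $x$ with $0^n\le x\le u$, put

$$X(x)=\{c(j,k)\mid j\in N,\ k>x_j\},\qquad f(x)=e-\sum_a d^a(X(x)).$$

Increasing one coordinate of $x$ by one removes one contract and affects one firm. So $f$ has steps in the given set. If $x_j=u_j$, then $f_j(x)=1$.

Take a solution $x$ from Theorem 4.1, and let every firm sign its best choice from $X(x)$. Since $f(x)\ge0^n$, this is a matching. An unemployed worker has $f_j(x)=1$ and hence $x_j=0$, so all her contracts lie in $X(x)$. For an employed worker, every contract at least as good as her present one lies in $X(x)$. A blocking set would therefore be contained in $X(x)$, which contradicts the optimality of the firm's choice. $\square$

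Under substitutability and the law of aggregate demand, the vectors in Theorem 4.2 lie in $S_0$. The theorem also allows complements. For example, the workforce may change by blocks of consecutive workers. Huang (2023) obtains stable matchings from a total unimodularity condition in markets without contract terms, by rounding a stable matching of a continuum market. Theorem 4.2 allows any finite set of terms and arbitrary preferences over them. It restricts only the change in workforce caused by a single new contract.

Our last application is exchange of $n$ indivisible goods at integer prices. Agent $a\in\{0,\dots,m-1\}$ has a net demand function

$$z^a:\{0,\dots,M\}^n\to\mathbb Z^n,$$

where $M$ is a positive integer. We assume that nobody is a net seller at price zero or a net buyer at the highest price:

$$p_j=0\ \Rightarrow\ z^a_j(p)\ge0,\qquad p_j=M\ \Rightarrow\ z^a_j(p)\le0. \tag{4.1}$$

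Demand need not come from quasilinear utility, or from maximization at all.

Even for substitutes, a common integer price may fail to clear the market. One item and two buyers with values $2.3$ and $2.6$ give an example. We therefore allow agents to face prices that differ by one unit. The *$d$-fold replica* of the economy contains $d$ copies of each agent.

**Theorem 4.3.** *Let $S$ be a step set, and let every $z^a$ have steps in $S$ and satisfy (4.1). Then there are $d$ with $1\le d\le\delta(S)$, an integer price vector $p$, and integer price vectors $p^{a,h}$ with $p\le p^{a,h}\le p+e$, such that*

$$\sum_{h=1}^d\sum_{a=0}^{m-1}z^a(p^{a,h})=0^n.$$

*In particular, if $S$ is unimodular, all markets of the original economy clear exactly at such prices. For no $S$ can the bound $\delta(S)$ be lowered on this class of economies.*

**Proof.** On $\{0,\dots,mM\}^n$, put $f(x)=-\sum_a z^a(r^a(x))$. By Lemma 3.4, $f$ has steps in $S$. If $x_j=0$, then $r^a(x)_j=0$ for all $a$. If $x_j=mM$, then $r^a(x)_j=M$ for all $a$. So (4.1) gives the boundary condition.

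Let $x^1,\dots,x^d$ be a zero mean from Theorem 3.1, and let $x$ be the coordinatewise minimum of these points. Then $x\le x^h\le x+e$. Put $p=r^0(x)$ and $p^{a,h}=r^a(x^h)$. We have

$$p_j\le p^{a,h}_j\le\left\lfloor\frac{x_j+1+(m-1)}{m}\right\rfloor=p_j+1,$$

and the net demands sum to zero. For the last assertion, take one agent whose net demand is minus the function in Theorem 3.1(b), with its box translated to $\{0,\dots,2R\}^n$. $\square$

When $S$ is unimodular, the agents up to a cutoff in the list face the price $p_j$ for good $j$, and the others face $p_j+1$. Goods balance exactly, and payments balance up to one unit of money per unit traded.

The case $m=1$ applies to an aggregate excess demand function. If it satisfies (4.1) and has steps in a unimodular set, it vanishes at a single integer price vector. This is a discrete Walrasian equilibrium in the sense of Talman and Yang (2009).

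Finally, suppose that (4.1) holds and that a unit change in one price changes each agent's demand by at most two units in total. Applying Theorem 3.8 to the function $f$ above clears every market to within one unit, again at prices that differ between agents by at most one unit.

## 5. Concluding remarks

For symmetric restrictions on the steps of an integer-valued function that are the same in every direction, we have determined exactly when the discrete mean value theorem holds. Unimodularity characterizes zero points, and total unimodularity characterizes stationary points. In all cases, $\delta(S)$ is the sharp bound on the number of values that must be averaged.

The results have three limits. Our necessity statements range over all functions with the given steps, and we do not claim them for demands generated by utility maximization. When each direction has its own set of admissible steps, Theorem 3.5(a) gives a sufficient condition but no characterization. The simplicial algorithm is finite, but we have no polynomial bound on its running time. It would be valuable to know whether the stable matching of Theorem 4.2 can be found in polynomial time.

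## References

Appa, G., Kotnyek, B., 2004. Rational and integral $k$-regular matrices. Discrete Mathematics 275, 1–15.

Azevedo, E.M., Leshno, J.D., 2016. A supply and demand framework for two-sided matching markets. Journal of Political Economy 124, 1235–1268.

Baldwin, E., Edhan, O., Jagadeesan, R., Klemperer, P., Teytelboym, A., 2020. The equilibrium existence duality: Equilibrium with indivisibilities & income effects. arXiv:2006.16939.

Baldwin, E., Klemperer, P., 2019. Understanding preferences: "Demand types", and the existence of equilibrium with indivisibilities. Econometrica 87, 867–932.

Beck, J., Fiala, T., 1981. "Integer-making" theorems. Discrete Applied Mathematics 3, 1–8.

Chandrasekaran, R., Kabadi, S.N., Sridhar, R., 1998. Integer solution for linear complementarity problem. Mathematics of Operations Research 23, 390–402.

Cunningham, W.H., Geelen, J.F., 1998. Integral solutions of linear complementarity problems. Mathematics of Operations Research 23, 61–68.

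Danilov, V., Koshevoy, G., Murota, K., 2001. Discrete convexity and equilibria in economies with indivisible goods and money. Mathematical Social Sciences 41, 251–273.

Freudenthal, H., 1942. Simplizialzerlegungen von beschränkter Flachheit. Annals of Mathematics 43, 580–582.

Hatfield, J.W., Milgrom, P.R., 2005. Matching with contracts. American Economic Review 95, 913–935.

Hoffman, A.J., Kruskal, J.B., 1956. Integral boundary points of convex polyhedra. In: Kuhn, H.W., Tucker, A.W. (Eds.), Linear Inequalities and Related Systems. Princeton University Press, pp. 223–246.

Huang, C., 2023. Stable matching: An integer programming approach. Theoretical Economics 18, 37–63.

Iimura, T., 2003. A discrete fixed point theorem and its applications. Journal of Mathematical Economics 39, 725–742.

Iimura, T., Murota, K., Tamura, A., 2005. Discrete fixed point theorem reconsidered. Journal of Mathematical Economics 41, 1030–1036.

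Kelso, A.S., Crawford, V.P., 1982. Job matching, coalition formation, and gross substitutes. Econometrica 50, 1483–1504.

van der Laan, G., Talman, A.J.J., 1981. A class of simplicial restart fixed point algorithms without an extra dimension. Mathematical Programming 20, 33–48.

van der Laan, G., Talman, A.J.J., Yang, Z., 2007. A vector labeling method for solving discrete zero point and complementarity problems. SIAM Journal on Optimization 18, 290–308.

Reiser, P.M., 1981. A modified integer labeling for complementarity algorithms. Mathematics of Operations Research 6, 129–139.

Rosenfeld, A., 1986. "Continuous" functions on digital pictures. Pattern Recognition Letters 4, 177–184.

Talman, A.J.J., Yang, Z., 2009. A discrete multivariate mean value theorem with applications. European Journal of Operational Research 192, 374–381.

Utility functions, competitive equilibrium, and indivisibility, 2026. Preprint, arXiv:2612.32975.

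Veinott, A.F., Dantzig, G.B., 1968. Integral extreme points. SIAM Review 10, 371–372.

Wu, H., Yang, N., 2026. A chain-level Borsuk–Ulam obstruction proof of Norine's antipodal-coloring conjecture. arXiv:2607.19276.

Yang, Z., 2008. On the solutions of discrete nonlinear complementarity and related problems. Mathematics of Operations Research 33, 976–990.

Yang, Z., 2009. Discrete fixed point analysis and its applications. Journal of Fixed Point Theory and Applications 6, 351–371.
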